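# Two Sharp Thresholds for the Equivalence between Linear Echo State Networks and Weighted Ridge Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

At a fixed sequence length $T$, a linear echo state network with $n$ Gaussian neurons is known to be equivalent to ridge regression with exponentially decaying weights on the lags. We determine how far $T$ can grow. We consider a scalar input channel, a spectral radius $\varrho\le1$ bounded away from zero, well-conditioned sub-Gaussian inputs, a bounded penalty and $N\asymp n$ samples. All approximations are in probability.

At a fixed penalty, the exponential formula holds for all teachers if and only if $\min(T,1/(1-\varrho))=o(\sqrt{n/\log n})$. Explicit corrected weights extend the equivalence to $T=o(\sqrt{n\log n})$, however small the penalty. No deterministic formula valid for all penalties and teachers goes further: at this scale the risk has a random limit for suitable small penalties. Averaging over outputs restores the corrected formula for every $T$, provided the effective dimension is $o(n)$ and the number of outputs is at least proportional to it.

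## 1 Introduction

An echo state network (ESN) drives a fixed random recurrence with an input sequence and trains only a linear readout. Moakher, Tiomoko, Louart and Liao [1] showed that a wide linear ESN behaves like ridge regression on the raw inputs, with exponential weights on the lags. Their proof keeps the sequence length $T$ fixed. Long memory and double descent, however, concern sequences that grow with the network. We ask how far the equivalence extends, and whether any other formula does better.

**Our approach.** We write the reservoir in Hessenberg form. Its Gram matrix then factors into a diagonal part, which gives the weights, and a triangular part, which carries the fluctuations. A resolvent estimate removes the distant past, even when an eigenvalue lies on the unit circle.

**Contributions.** Under Assumptions 1–3 below, we prove the following.

1. **A corrected equivalence (Theorem 1).** Explicit weights give the risk of every teacher when $T=o(\sqrt{n\log n})$.
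2. **A matching impossibility result (Theorem 2).** At length $\sqrt{n\log n}$ the risk can remain random. At spectral radius one, a polynomially small penalty suffices, and the error rate of Theorem 1 is attained.
3. **Arbitrary lengths (Theorem 3).** The corrected weights describe the network in relative nuclear norm for every $T$.
4. **The exact range of the exponential formula (Theorem 4).** At a fixed penalty, it holds precisely for memory horizons $o(\sqrt{n/\log n})$.

## 2 Related Work

Infinite-width reservoirs were studied as kernels in [3], and Tiňo [4] described the exponentially weighted temporal geometry of random linear reservoirs. The risk formula that we start from is Theorem 2 of [1]; see also [2]. Malacarne, Ceni and Gallicchio [5] prove kernel limits at fixed context length, and for the complete history at a fixed gain below one. Couillet et al. [6] treat a different model, with noise inside the recurrence.

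The closest finite-width result is due to Seleznova [8], following [7]. For complex Gaussian weights of variance $1/n$, she shows that the expected state energy leaves its infinite-width value at depth $\sqrt n$. We study the trained readout of a real network normalized by its spectral radius, and find one threshold on each side of $\sqrt n$.

Ballarin, Grigoryeva and Ortega [9] observed that successive Krylov vectors of a random reservoir rapidly become dependent. The product in our weights measures this effect. The Hessenberg model goes back to the reduction in [11], and was used for Krylov methods on Ginibre matrices in [10]. Our spectral inputs come from [12, 13].

**Notation.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\rho(\cdot)$ for the spectral radius. Parameters may depend on $n$ unless they are called fixed. The constants $c,C>0$ do not depend on $n$. "W.h.p." means with probability tending to one.

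**Organization.** Section 3 defines the model, Section 4 states the results, and Section 5 gives two examples. Proofs are in the appendices.

## 3 Problem Setting

**Training and test setup.** We observe $N$ i.i.d. pairs $(u_i,y_i)\in\mathbb R^T\times\mathbb R^q$. Input coordinates are indexed by the lag $k=0,\dots,T-1$.

**Definition 1 (Noisy linear model).** We have $y=\Theta^\top u+\varepsilon$, where $\Theta\in\mathbb R^{T\times q}$ is deterministic. The noise is independent of $u$ and has i.i.d. centered entries of variance $\sigma^2$. The *pure delay $k$* is the teacher $\Theta=e_k$.

**Feature representation.** The final state of the linear ESN is
$$z=Su,\qquad S=[w,Ww,\dots,W^{T-1}w].$$

**Linear readout with ridge regularization.** The matrix $\hat W_{\rm out}$ minimizes $\frac1N\sum_i\|y_i-W_{\rm out}z_i\|^2+\lambda\|W_{\rm out}\|_F^2$.

**Definition 2 (Out-of-sample risk).** We set $\mathcal R=\frac1q\mathbb E\|y'-\hat W_{\rm out}z'\|^2$, with the expectation over a fresh test pair only. Thus $\mathcal R$ depends on the reservoir and on the training sample.

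## 4 Main Technical Results

### 4.1 Asymptotic characterization of the risk

**Assumption 1 (Data).** With $\Sigma=\mathbb Euu^\top$, the quantities $\|\Sigma\|$, $\|\Sigma^{-1}\|$, $\|\Theta\|$, $\sigma$ and $\sup_{\|v\|=1}\|\langle u,v\rangle\|_{\psi_2}$ are bounded.

**Assumption 2 (Proportional regime).** We have $n\to\infty$ and $N\asymp n$.

**Assumption 3 (Linear ESN).** We have $W=\varrho\,G/\rho(G)$, where $G\in\mathbb R^{n\times n}$ and $w\in\mathbb R^n$ have independent $\mathcal N(0,1/n)$ entries. Moreover $\varrho\in[\varrho_0,1]$ and $\lambda\in(0,\lambda_0]$, for fixed $\varrho_0\in(0,1)$ and $\lambda_0\ge1$.

**Asymptotic expressions.** Set
$$\gamma_n=\log\frac{n}{2\pi\log^2n},\qquad \epsilon_n=\sqrt{\gamma_n/n},\qquad T_-=\sqrt{n/\gamma_n},\qquad T_+=\sqrt{n\gamma_n}.$$
The corrected weights are
$$\omega_k=\varrho^{2k}\,e^{-k\epsilon_n}\prod_{j=1}^k\Big(1-\frac jn\Big),\qquad \Omega=\operatorname{diag}(\omega_k)_{k<T}.$$
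The second factor comes from dividing by $\rho(G)$. The third comes from the dimensions already occupied by more recent inputs. For $M\succeq0$, define
$$\mathcal B(M,\lambda)=\frac1q\big\|(I+\Sigma^{1/2}M\Sigma^{1/2}/\lambda)^{-1}\Sigma^{1/2}\Theta\big\|_F^2,\qquad \bar{\mathcal R}=\sigma^2+\mathcal B(\Omega,\lambda).$$
Assumptions 1–3 are in force in all four theorems.

**Theorem 1 (Corrected equivalence).** If $T=o(T_+)$, then $\mathcal R=\bar{\mathcal R}+O_P(\sqrt{T/T_+})$.

*Proof.* See Appendix A. An exact identity reduces the error to two triangular matrices, whose second moments we bound by counting paths. ∎

**Theorem 2 (No deterministic equivalent).** Let $u\sim\mathcal N(0,I_T)$ and $q=1$.

(a) Suppose that $(1-\varrho)/\epsilon_n\to\infty$, $k<T$ and $k/T_+\to x\in(0,\infty)$. For $\lambda=\omega_k$ and the pure delay $k$,
$$\mathcal R-\sigma^2\ \Rightarrow\ (1+e^{-x\zeta})^{-2},\qquad \mathbb P(\zeta\le t)=\exp(-e^{-t}/2).$$

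(b) There are $x_0,c>0$ with the following property. Let $\varrho=1$, $2T_-\le T\le x_0T_+$ and $\lambda=\omega_{T-1}$. Let $\Theta$ be the unit vector that is constant on the $\lfloor T_-\rfloor$ oldest lags and zero elsewhere. For every deterministic sequence $c_n$ and all large $n$,
$$\mathbb P\big(|\mathcal R-c_n|\ge c\sqrt{T/T_+}\big)\ge\tfrac12.$$

*Proof.* See Appendix C. ∎

**Remark 1 (The upper threshold).** By Theorems 1 and 2(a), a deterministic equivalent valid for all admissible spectral radii, penalties and teachers exists if and only if $T=o(\sqrt{n\log n})$. Part (b) shows that the rate in Theorem 1 is optimal. When $T\sim xT_+$, its penalty is $n^{-x-x^2/2+o(1)}$.

Averaging over outputs removes the restriction on $T$. Define
$$A=S^\top(SS^\top+\lambda I)^{-1}S,\qquad \bar A=\Omega(\Omega+\lambda I)^{-1},\qquad d=\operatorname{Tr}\bar A.$$

**Theorem 3 (Arbitrary sequence length).** For every sequence $T\ge1$, we have $\|A-\bar A\|_*=o_P(d)$. If also $d=o(n)$ and $d=O(q)$, then $\mathcal R=\bar{\mathcal R}+o_P(1)$.

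*Proof.* See Appendices B and D. We remove the distant past by a contour integral, then compare two convex log-determinants. ∎

### 4.2 Application to the exponential formula

Let $D=\operatorname{diag}(\varrho^{2k})_{k<T}$, and let $\mu_i$ be the eigenvalues of $\Sigma^{1/2}D\Sigma^{1/2}$. The formula of [1] is
$$\mathcal R_{\exp}=\frac{\sigma^2+\mathcal B(D,\kappa)}{1-\alpha},$$
where
$$\kappa=\lambda(1+\delta),\qquad \frac{\delta}{1+\delta}=\frac1N\sum_i\frac{\mu_i}{\mu_i+\kappa},\qquad \alpha=\frac1N\sum_i\frac{\mu_i^2}{(\mu_i+\kappa)^2}.$$

**Remark 2 (Conventions).** In [1] the spectral radius is $1/\varphi$, and the printed weight at lag $k$ is $\varphi^{-k}$. Since $\|W^kw\|^2\to\varrho^{2k}$, that exponent must be doubled. Decaying memory corresponds to $\varrho\le1$, the case studied here. We take $\alpha$ from Section 5.1 of [1] and keep the factor $1/q$ of the risk.

**Theorem 4 (Range of the exponential formula).** Fix $\lambda$. Then $\mathcal R-\mathcal R_{\exp}\to0$ in probability for all data satisfying Assumption 1 if and only if
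$$T_{\rm eff}:=\min\{T,(1-\varrho)^{-1}\}=o\big(\sqrt{n/\log n}\big).$$
Otherwise the convergence fails already for white Gaussian inputs and a pure delay.

*Proof.* See Appendix E. ∎

## 5 Examples: Comparing Ridge Regression and Linear ESN

Take $\varrho=1$ and white Gaussian inputs. Here $D=I$, so the exponential formula identifies the ESN with ordinary ridge regression.

### 5.1 Double descent

Let $T=N$, fix $\sigma>0$, and let $\lambda\to0$ with $\log(1/\lambda)=o(n)$. Then $\alpha\to1$ and $\mathcal R_{\exp}\to\infty$. The network has no such peak. Indeed, $\omega_k\le e^{-k^2/2n}$ gives $d=o(n)$, so Theorem 3 and Lemma 1 give $\mathcal R\le\sigma^2+\|\Theta\|_F^2/q+o_P(1)$.

### 5.2 Recalling recent inputs

Fix $\lambda$ and $t>0$. Let the teacher return the last $q\sim tT_-$ inputs, with $q\le T=o(N)$. Theorem 3 gives
$$\mathcal R-\sigma^2\to\frac1t\int_0^t\Big(\frac{\lambda}{\lambda+e^{-s}}\Big)^2ds.$$
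This tends to one as $t$ grows. The exponential formula predicts $\lambda^2/(1+\lambda)^2$ for every $t$.

## 6 Conclusion

At a fixed penalty, exponential weights describe a Gaussian linear ESN exactly for horizons $o(\sqrt{n/\log n})$. Corrected weights reach $T=o(\sqrt{n\log n})$, and no deterministic formula covers all penalties and teachers beyond that.

Our approximations are in probability, whereas [1] averages the risk. One regime at fixed penalty is only partly settled. When $T\gtrsim T_+$ and $1-\varrho=O(\epsilon_n)$, we prove the corrected formula on average over outputs, but not for each individual teacher.

### References

[1] Y. Moakher, M. Tiomoko, C. Louart, Z. Liao. Generalization in representation models via random matrix theory: application to recurrent networks. arXiv:2511.02401, 2025.

[2] Y. Moakher, M. Tiomoko, C. Louart, Z. Liao. A random matrix perspective of echo state networks. arXiv:2509.22011, 2025.

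[3] M. Hermans, B. Schrauwen. Recurrent kernel machines. *Neural Computation*, 2012.

[4] P. Tiňo. Dynamical systems as temporal feature spaces. *JMLR*, 2020.

[5] S. Malacarne, A. Ceni, C. Gallicchio. Free-probability kernels for zero-rollout hyperparameter selection in reservoir computing. arXiv:2608.20998, 2026.

[6] R. Couillet, G. Wainrib, H. Sevi, H. Tiomoko Ali. The asymptotic performance of linear echo state neural networks. *JMLR*, 2016.

[7] N. Bar et al. Revisiting Glorot initialization for long-range linear recurrences. 2025.

[8] M. Seleznova. How long does infinite width last? Signal propagation in long-range linear recurrences. arXiv:2605.05113, 2026.

[9] G. Ballarin, L. Grigoryeva, J.-P. Ortega. Memory of recurrent networks: do we compute it right? *JMLR*, 2024.

[10] T. Chen, A. Greenbaum, T. Trogdon. GMRES, pseudospectra, and Crouzeix's conjecture for shifted and scaled Ginibre matrices. arXiv:2303.02042, 2023.

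[11] H. Trotter. Eigenvalue distributions of large Hermitian matrices. *Advances in Mathematics*, 1984.

[12] B. Rider, C. Sinclair. Extremal laws for the real Ginibre ensemble. *Annals of Applied Probability*, 2014.

[13] A. Edelman. The probability that a random real Gaussian matrix has $k$ real eigenvalues, related distributions, and the circular law. *J. Multivariate Analysis*, 1997.

[14] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Proof of Theorem 1

Throughout the appendices,
$$M=S^\top S,\qquad F=I-A=(I+M/\lambda)^{-1},\qquad \bar F=I-\bar A,$$
$$a=\epsilon_n+2\log(1/\varrho),\qquad \Lambda=na^2,\qquad \tau=\frac{T}{na},\qquad L=\max\{1,\log(1/\lambda)\}.$$
Note that $a\le C$, $\Lambda\ge\gamma_n$ and $na\ge T_+$.

### A.1 Reduction to the reservoir

**Lemma 1.** (a) If $\operatorname{Tr}A=O_P(s)$ with $s=o(N)$, then $\mathcal R=\sigma^2+\mathcal B(M,\lambda)+O_P(\sqrt{s/N})$.

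(b) Let $M'\succeq0$ be deterministic and $F'=(I+M'/\lambda)^{-1}$. There is a deterministic $X\in\mathbb R^{T\times q}$ with $\|X\|\le C$ and
$$|\mathcal B(M,\lambda)-\mathcal B(M',\lambda)|\le Cq^{-1/2}\|(F-F')X\|_F.$$

*Proof.* (a) Condition on $S$. Put $\tilde u=\Sigma^{-1/2}u$, $\tilde\Theta=\Sigma^{1/2}\Theta$ and $V=(S\Sigma S^\top+\lambda I)^{-1/2}S\Sigma^{1/2}$. Then $\|V\|\le1$ and $\|V\|_F^2\le C\operatorname{Tr}A$. Let
$$\Delta=V\Big(\frac1N\sum_i\tilde u_i\tilde u_i^\top-I\Big)V^\top,\qquad b=\frac1N\sum_i\tilde u_iy_i^\top.$$
The predictor is $\tilde u\mapsto\hat\Theta^\top\tilde u$, with $\hat\Theta=V^\top(I+\Delta)^{-1}Vb$. Hence $\mathcal R=\sigma^2+\|\tilde\Theta-\hat\Theta\|_F^2/q$, and
$$\hat\Theta-V^\top V\tilde\Theta=V^\top(I+\Delta)^{-1}\big[V(b-\tilde\Theta)-\Delta V\tilde\Theta\big].$$
Bounded fourth moments give $\mathbb E\|V(b-\tilde\Theta)\|_F^2\le Cq\|V\|_F^2/N$. The sub-Gaussian covariance bound [14, Theorem 9.2.4] gives $\mathbb E\|\Delta\|\le C(\|V\|_F/\sqrt N+\|V\|_F^2/N)$. Finally, $I-V^\top V=F_\Sigma:=(I+\Sigma^{1/2}M\Sigma^{1/2}/\lambda)^{-1}$.

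(b) The matrix
$$J=(I+M/\lambda)\Sigma^{1/2}F_\Sigma=\Sigma^{1/2}F_\Sigma+\Sigma^{-1/2}(I-F_\Sigma)$$
has bounded norm. Define $F'_\Sigma$ and $J'$ likewise from $M'$. The resolvent identity gives $F_\Sigma-F_\Sigma'=J^\top(F-F')J'$. Take $X=J'\tilde\Theta$. ∎

### A.2 The Hessenberg model

Theorem 1.1 of [12] states that $\sqrt{4\gamma_n}\,(\sqrt n\,\rho(G)-\sqrt n-\sqrt{\gamma_n/4})\Rightarrow\zeta$. Taking logarithms, $W=rG$ with
$$r^2=e^{-a-\zeta_n/T_+},\qquad \zeta_n\Rightarrow\zeta.\tag{1}$$
In particular, $r\le e^{-3a/8}$ w.h.p.

Apply Gram–Schmidt to $w,Gw,G^2w,\dots$. Each new basis vector is mapped by $G$ to a fresh Gaussian vector. We may therefore take $w=\beta_0e_0$ and $G$ upper Hessenberg, indexed by $0,\dots,n-1$, with
$$G_{k,k-1}=\beta_k,\qquad G_{ij}=g_{ij}/\sqrt n\quad(i\le j).$$
Here $n\beta_k^2\sim\chi^2_{n-k}$, the $g_{ij}$ are standard Gaussian, and all these variables are independent.

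The variables $\log(\beta_j^2/(1-j/n))$ have mean and variance $O(1/(n-j))$. Kolmogorov's inequality gives
$$\max_{k<m}\Big|\sum_{j\le k}\log\frac{\beta_j^2}{1-j/n}\Big|=\begin{cases}O_P(\sqrt{m/n}),&m\le n/2,\\ O_P(\log n),&m=n.\end{cases}\tag{2}$$

Let $\pi_t$ be the characteristic polynomial of the leading $t\times t$ block of $W$. For $t>n$, put $\pi_t(z)=z^{t-n}\pi_n(z)$. Then $\pi_t(W)w=b_te_t$, where $b_t=r^t\beta_0\cdots\beta_t$ for $t<n$, and the vector vanishes ($b_t=0$) for $t\ge n$.

Let $\Pi$ be the unit upper triangular $T\times T$ matrix whose column $t$ lists the coefficients of $\pi_t$. With $R=\Pi^{-1}$ and $B=\operatorname{diag}(b_t)$, we have $M=R^\top B^2R$.

Put $F_B=(I+B^2/\lambda)^{-1}$ and $A_B=I-F_B$. Multiplying $(I+M/\lambda)\Pi F_B=\Pi F_B+R^\top A_B$ by $F$ gives
$$F-F_B=A(\Pi-I)F_B-F(R^\top-I)A_B.\tag{3}$$

For an integer interval $I=[i,j]$, define
$$X_I=r^{|I|}n^{-1/2}g_{ij}\,\beta_{i+1}\cdots\beta_j.$$
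For $T\le n$, both triangular matrices have path expansions.

- Expanding the determinant into cycles gives $\Pi_{t-j,t}=\sum(-1)^pX_{I_1}\cdots X_{I_p}$. The sum runs over families of disjoint intervals in $[0,t)$ of total length $j$.
- Expanding $W^tw$ gives $R_{kt}$ as a sum over $t$-step walks from $0$ to $k$. Each step either moves up by one or jumps from some $j$ to some $i\le j$. The weight of a walk is the product of $X_{[i,j]}$ over its jumps.

### A.3 Short sequences

**Lemma 2.** Let $T=O(T_+)$ and $\tau\le1/64$. Replace $r$ by a deterministic number with $r^2\le e^{-a/2}$. For $\beta$ in an event that holds w.h.p., and every vector $v$ depending only on $\beta$,
$$\mathbb E\big[\|(\Pi-I)v\|^2+\|(R^\top-I)v\|^2\,\big|\,\beta\big]\le C\tau\|v\|^2.$$
For the part of $\Pi$ made of families with $p\ge2$, the bound is $C\tau^2\|v\|^2$.

*Proof.* By (2), w.h.p. all products $\beta_{i+1}\cdots\beta_j$ with $j<T$ are at most $2$. Given $\beta$, the $X_I$ are independent centered Gaussians. An interval of length $l$ has variance at most $4r^{2l}/n$, and these bounds sum over $l$ to at most $8/(na)$.

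Distinct families give orthogonal monomials, so distinct entries in a row of $\Pi-I$ are orthogonal. In each column, families of $p$ intervals contribute at most $(8\tau)^p/p!$ to the expected squared norm. This proves both claims about $\Pi$.

For $R$, consider the symmetric matrix $K_{kk'}=\sum_t\mathbb E[(R-I)_{kt}(R-I)_{k't}\mid\beta]$. Its entries are nonnegative, so its norm is at most its largest row sum.

Fix $k$ and apply Wick's formula. The row sum runs over pairs of walks, each with at least one jump, and over pairings of their $2p$ jumps into equal intervals. The two ordered lists of jumps determine $t$, $k'$ and the walks. There are at most $2p$ ways to split the number of jumps between the walks, and $(2p-1)!!$ pairings.

Fix these choices and the length attached to each pair. The position of a jump is determined by its time and the lengths of the earlier jumps. It therefore suffices to choose the time of the first member of each pair. If $p_1$ and $p_2$ of these members lie in the two walks, the number of choices is at most $\binom T{p_1}\binom T{p_2}\le(2T)^p/p!$. Summing over lengths bounds the row sum by
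$$\sum_{p\ge1}2p\,(2p-1)!!\,\frac{(2T)^p}{p!}\Big(\frac8{na}\Big)^p\le\sum_{p\ge1}2p\,(32\tau)^p\le C\tau.\qquad∎$$

We now return to the random $r$. The derivative of $F$ with respect to $\log r$ is $-(FQA+AQF)$, where $Q=\operatorname{diag}(0,\dots,T-1)$. By (1),
$$\text{replacing $r$ by $e^{-a/2}$ changes $F$ by at most $T|\zeta_n|/T_+$ in operator norm.}\tag{4}$$
After this replacement, (2) gives $\|F_B-\bar F\|=O_P(\sqrt{T/n})$, uniformly in $\lambda$. Combining this with (3) and Lemma 2, for $T=O(T_+)$, $\tau\le1/64$ and deterministic $X$,
$$\|(F-\bar F)X\|_F=O_P\big(\sqrt\tau+T/T_+\big)\|X\|_F.\tag{5}$$
Since $\tau\le T/T_+$ and $\operatorname{Tr}A\le T$, Theorem 1 follows from Lemma 1. ∎

## B Removing the distant past

Let $f(z)=(z-G)^{-1}w$ and $K_n=n^{1/4}\sqrt{\log n}$.

**Lemma 3.** There is an event $\mathcal E$, holding w.h.p., such that
$$\mathbb P(\mathcal E,\ \|f(z)\|\ge s)\le CK_n/s$$
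for all $s>0$ and all $z\in\mathbb C$ with $|z|^2\ge1+\epsilon_n/8$.

*Proof.* Let $G_k$ be the block of $G$ on the indices at least $k$. Put $f_k=\beta_k(z-G_k)^{-1}e_k$ and $x_k=\|f_k\|^{-2}$. Block elimination gives
$$f_k=\frac{\beta_k\,(1,f_{k+1})}{z-n^{-1/2}\big(g_{kk}+\sum_{j>k}g_{kj}(f_{k+1})_j\big)}.$$
Thus $x_k=\beta_k^{-2}|\mu-\xi|^2$. Given $\beta$ and the rows below $k$, the variable $\xi\in\mathbb C\simeq\mathbb R^2$ is centered Gaussian with $\mathbb E|\xi|^2=1/n$. Also,
$$|\mu|^2=|z|^2\frac{x_{k+1}}{1+x_{k+1}}\ge\min\{x_{k+1},\epsilon_n/8\}.$$
Diagonalizing the covariance of $\xi$ shows that, for $v>0$,
$$\mathbb Ee^{-|\mu-\xi|^2/v}\le\Big(\frac v{v+2/n}\Big)^{1/2}e^{-|\mu|^2/(v+2/n)}.$$
Set $v_0=s^{-2}$ and $v_{k+1}=\beta_k^2v_k+2/n$. Conditionally on $\beta$,
$$\mathbb Ee^{-x_k/v_k}\le\Big(\frac{\beta_k^2v_k}{v_{k+1}}\Big)^{1/2}\Big(\mathbb Ee^{-x_{k+1}/v_{k+1}}+e^{-\epsilon_n/(8v_{k+1})}\Big).$$

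Let $m=\lfloor\sqrt n/\log n\rfloor$. Let $\mathcal E$ be the event that $\beta_0^2\cdots\beta_{k-1}^2\in[1/2,2]$ for all $k\le m$. It holds w.h.p. by (2), and on it $k/(2n)\le v_k\le2v_0+8k/n$.

We may assume $s\ge K_n$. Then $v_k\le10/(\sqrt n\log n)$, so the last exponential is at most $n^{-10}$. The prefactors telescope, and $m$ iterations give
$$\mathbb Ee^{-s^2x_0}\le\sum_{k\le m}(4nv_0/k)^{1/2}n^{-10}+(4nv_0/m)^{1/2}\le CK_n/s.$$
Markov's inequality finishes the proof. ∎

Let $A^{(m)}$ be the matrix $A$ obtained by setting to zero the columns of $S$ at lags $m$ and above. Let $N_{\rm out}$ count the eigenvalues of $G$ with modulus larger than $e^{a/8}$.

**Lemma 4.** W.h.p., for every $m$,
$$\|A-A^{(m)}\|_*\le2N_{\rm out}+\lambda^{-1/2}\Lambda^3a^{-1}e^{-am/8}.$$
Moreover $N_{\rm out}=o_P(1/a)$, and $N_{\rm out}=0$ w.h.p. if $a\ge5\epsilon_n$.

*Proof.* **Step 1: Counting outliers.** If $a\ge5\epsilon_n$, use $\log\rho(G)=(\frac12+o_P(1))\epsilon_n$.

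Otherwise, recall that the real eigenvalues have modulus at most $1+O_P(n^{-1/2})$ [12, Theorem 1.3]. So w.h.p. none is counted. The non-real eigenvalues of $\sqrt n\,G$ have density at most $\pi^{-1}e^{-|z|^2}\sum_{j\le n-2}|z|^{2j}/j!$, by [13] or [12, (2.3)] and the bound $\operatorname{erfc}(t)\le e^{-t^2}/(t\sqrt\pi)$. The Poisson tail bound shows that the expected number counted is at most
$$\int_{n(1+\epsilon_n/4)}^\infty e^{-(s-n)^2/2s}\,ds\le n^{1/2-1/40}=o(1/a).$$

**Step 2: Choosing a contour.** By Lemma 3 and Markov's inequality, two bounds hold w.h.p.

- The integral of $\|f\|^{1/2}$ over the annulus $a/16\le\log|z|\le a/2$ is at most $n$.
- The average of $\min(\|f\|,n^{10})$ over angles and over radii in $[e^{a/8},e^{a/4}]$ is at most $K_n\log^2n$.

Discard the radii within $n^{-2}$ of the modulus of an eigenvalue. They have measure at most $2/n=o(a)$. On the remaining circles, subharmonicity of $\|f\|^{1/2}$ on discs of radius $n^{-2}$ and the first bound give $\|f\|\le n^{10}$. Hence one of these circles, of radius $\rho_1$, has mean value of $\|f\|$ at most $2K_n\log^2n$.

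**Step 3: Splitting the columns.** By Cauchy's formula, the columns of $S$ at lags $t\ge m$ form a matrix $X_1+X_2$. The columns of $X_1$ lie in the invariant subspace of the eigenvalues outside this circle, so $\operatorname{rank}X_1\le N_{\rm out}$. The other part is
$$X_2=\frac1{2\pi}\int_0^{2\pi}zf(z)\,\big((rz)^t\big)_{m\le t<T}^\top\,d\vartheta,\qquad z=\rho_1e^{i\vartheta}.$$
The integrand has rank one, and $r\rho_1\le e^{-a/8}$. Therefore
$$\|X_2\|_*\le CK_n\log^2n\cdot a^{-1/2}e^{-am/8}\le\Lambda^3a^{-1}e^{-am/8}.$$

Removing $X_1$ changes $A$ by a matrix of rank at most $2N_{\rm out}$ and norm at most one. If $S-S'=X$, the corresponding resolvents satisfy $F'-F=F(S^\top X+X^\top S')F'/\lambda$. Since $\|FS^\top\|$ and $\|S'F'\|$ are at most $\sqrt\lambda/2$, we get $\|F-F'\|_*\le\|X\|_*/\sqrt\lambda$. This handles $X_2$. ∎

We use two consequences. Both also hold for $\bar A$, because $\omega_k\le e^{-ak}$.

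- **(B1)** Truncating at $m=\lceil32(L+\log\Lambda)/a\rceil$ changes $A$ by $o_P(1/a)$ in nuclear norm.
- **(B2)** If $a/\epsilon_n\to\infty$, truncating at $m=\lceil32(L+\log n)/a\rceil$ changes $A$ by $o_P(1)$ in nuclear norm.

## C Proof of Theorem 2

### C.1 The Gumbel limit

Here $L=O(aT_+)$. By (B2), we may replace $T$ by a length that exceeds $k$ and is $O(T_+)$. Then $\tau\to0$ and $\operatorname{Tr}A=O_P(T_+)$.

Identity (3), with the actual random $r$, gives
$$\|(F-F_B)e_k\|\le\|(\Pi-I)e_k\|+\|(R^\top-I)e_k\|.$$
An entry of $\Pi$ or $R$ at distance $j$ from the diagonal is $r^j$ times a quantity independent of the value of $r$. Both norms thus increase with $r$. Comparing with $r^2=e^{-a/2}$ in Lemma 2 shows that they are $o_P(1)$.

By Lemma 1, $\mathcal R=\sigma^2+(1+b_k^2/\lambda)^{-2}+o_P(1)$. By (1) and (2), $b_k^2/\omega_k=e^{-k\zeta_n/T_+}(1+o_P(1))$. This proves (a).

### C.2 Spectral radius one

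Now $a=\epsilon_n$ and $\tau=T/T_+\le x_0$. Write $\theta=\Theta$ and $J=\lfloor T_-\rfloor$. Lemma 1 gives $\mathcal R=\sigma^2+\|F\theta\|^2+o_P(\sqrt\tau)$.

By (4), replacing $r$ by $e^{-a/2}$ costs at most $2\tau|\zeta_n|$. Make this replacement and condition on $\beta$. Below, $\approx$ denotes an error whose conditional $L^1$ norm is at most $C\tau$.

By (3) and Lemma 2,
$$\|F\theta\|^2\approx\|F_B\theta\|^2+2\langle F_B\theta,(F-F_B)\theta\rangle.$$
Insert (3) in the last term. By Lemma 2 and Cauchy–Schwarz, we may replace the outer factors $A,F$ by $A_B,F_B$. For the same reason, the product term in $R-I=-(\Pi-I)-(R-I)(\Pi-I)$ may be dropped. We obtain
$$\|F\theta\|^2\approx\|F_B\theta\|^2+2\langle A_BF_B\theta,(\Pi-I)F_B\theta\rangle+2\langle A_B\theta,(\Pi-I)F_B^2\theta\rangle.$$

On the support of $\theta$, w.h.p. $b_t^2/\lambda\asymp1$. The last two terms therefore equal $\sum_{i<t}\psi_{it}\Pi_{it}$, where $\psi_{it}\ge c/J$ if both lags lie in that support and $\psi_{it}=0$ otherwise.

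By the last claim of Lemma 2, only families with one interval matter. They give the conditionally Gaussian variable
$$Z=-\sum_{I=[i,j]}X_I\sum_{t>j}\psi_{t-|I|,\,t}.$$
Consider the intervals with $|I|\le J/2$ and $j<T-J$. There are at least $cTJ$ of them. For each, the inner sum is at least $c$, and $\mathbb E[X_I^2\mid\beta]\ge c/n$ by (2). Hence $\operatorname{Var}(Z\mid\beta)\ge cTJ/n\ge c'\tau$.

With probability at least $0.9$, for large $n$, the risk is thus within $C\tau+o(\sqrt\tau)$ of $\sigma^2+\|F_B\theta\|^2+Z$. For small $c_1$, this last variable lies within $2c_1\sqrt\tau$ of $c_n$ with probability at most $0.1+o(1)$. Taking $x_0$ small proves (b). ∎

## D Proof of Theorem 3

The risk statement follows from the matrix statement by Lemma 1, since $\|A-\bar A\|_F^2\le\|A-\bar A\|_*$.

Put $y_k=-\log\omega_k$. This sequence is convex, starts at zero, and satisfies
$$ak+k^2/(2n)\le y_k\le ak+4k^2/n\qquad(k<n).$$
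Let $T'=\min(T,n)$ and $Y=1+aT'+4T'^2/n$. By passing to subsequences, it suffices to treat three cases.

### D.1 The case $L=O(1)$

Here $d\asymp\min(T,1/a)$. By (B1), we may assume $T\le C\log\Lambda/a$. Then $T\le Cd\log\Lambda$, and $\sqrt\tau+T/T_+\le C\log\Lambda/\sqrt\Lambda$. Applying (5) with $X=I$,
$$\|A-\bar A\|_*\le\sqrt T\,\|A-\bar A\|_F=O_P\big(d\log^2\Lambda/\sqrt\Lambda\big)=o_P(d).$$

### D.2 The case $L\to\infty$ and $L=O(Y)$

Let $\nu=\#\{k<T:y_k\le L\}$. The bounds on $y_k$ give $\nu\asymp\min(L/a,\sqrt{nL})\to\infty$. By (B1), we may assume $T\le CL\log\Lambda/a$; this leaves $\nu$ unchanged. Convexity gives
$$y_k\le\frac{kL}{\nu-1}\quad(k<\nu),\qquad y_k\ge\frac{kL}\nu\quad(\nu\le k<T).\tag{6}$$
Consequently $d\sim\nu$ and $\|\bar A-E_\nu\|_*=o(\nu)$, where $E_\nu$ projects on the first $\nu$ lags. We show that $A$ is also close to $E_\nu$.

**Step 1: A determinant comparison.** For $\ell\in\mathbb R^T$, viewed as a diagonal matrix, set
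$$\Psi(\ell)=\log\det(I+e^{\ell/2}Me^{\ell/2}/\lambda),\qquad \Psi_b(\ell)=\sum_t\log(1+e^{\ell_t}b_t^2/\lambda).$$
Expansion in principal minors shows that $\Psi$ is convex. Its gradient at zero is $(A_{tt})_t$.

The matrix $e^{-\ell}+M/\lambda$ is the Gram matrix of the monomials for the squared norm $\sum_ie^{-\ell_i}p_i^2+\|p(W)w\|^2/\lambda$. Its determinant is the product, over $t<T$, of the least squared norm of a monic polynomial of degree $t$. Each minimum is at least $e^{-\ell_t}+b_t^2/\lambda$, and at most the value at $\pi_t$. Hence
$$\Psi_b(\ell)\le\Psi(\ell)\le\Psi_b(\ell)+\Gamma(\ell),\qquad \Gamma(\ell)=\sum_t\log\sum_{i\le t}e^{\ell_t-\ell_i}\Pi_{it}^2.$$
Convexity of $\Psi$ and of $\Psi_b$ now yields
$$\sum_t\ell_tA_{tt}\le\sum_t\ell_t\,\frac{e^{\ell_t}b_t^2}{e^{\ell_t}b_t^2+\lambda}+\Gamma(\ell).\tag{7}$$

**Step 2: Coefficient moments.** Write $(n)_j=n(n-1)\cdots(n-j+1)$. At $r=1$, we claim that
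$$c_{t,j}:=\mathbb E\,\Pi_{t-j,t}^2=(t-j+1)\,\frac{(n)_{j-1}}{n^j}\qquad(1\le j\le t\le n).$$
By orthogonality, $c_{t,j}$ is the sum over families of $\prod_I\mathbb EX_I^2$. Let $x_{i,j}=c_{i+j,j}-c_{i+j-1,j}$, with $c_{j-1,j}=0$. This is the contribution of the families that cover the last index. Their last interval is either a single point or an extension of a shorter interval, so
$$x_{i,1}=\frac1n,\qquad x_{i,j+1}=\frac{n-i-j}{n}\,x_{i,j}+\frac1n\,c_{i+j,j}.$$
Induction on $j$ gives $x_{i,j}=(n)_{j-1}/n^j$, which proves the claim. In particular, for all $1\le j\le t<T$, including $t>n$,
$$c_{t,j}\le(T/n)\,e^{-(j-1)(j-2)/2n}.$$

**Step 3: Bounding $\Gamma$.** Fix a small $\eta>0$ and put $h=\eta L$. We use the two choices $\ell_t\equiv-h$ and $\ell_t=h\mathbf 1_{t\ge\nu}$.

Since $\Gamma$ increases with $r$, it is w.h.p. at most its value at $r^2=e^{-a/2}$. By Step 2 and Jensen's inequality, for both choices that value has mean at most
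$$T\log(1+2\tau)+\sum_{s\ge0}\log\big(1+e^{h-as/2-s(s-1)/2n}\big).$$
Use $\log(1+x)\le\min(x,\sqrt x)$ and $\tau\le CL\log\Lambda/\Lambda$. The first term is then at most $CL\nu\log^2\Lambda/\Lambda=o(h\nu)$.

In the second term, the exponent is concave in $s$ and becomes negative at some $s\le C\min(h/a,\sqrt{nh})$. That term is thus at most $Ch\min(h/a,\sqrt{nh})\le C\sqrt\eta\,h\nu$.

**Step 4: Limit.** By (1) and (2), $\log b_k^2=-y_k+o_P(1)(1+y_k)$, uniformly in $k<n$. To see this, apply (2) separately to $k<n^{3/4}$ and to the remaining lags.

Together with (6), this controls the fractions in (7). They tend uniformly to one for $t\le(1-3\eta)\nu$, and their sum over $t\ge(1+3\eta)\nu$ is $o_P(\nu)$. Apply (7) with our two choices, use Markov's inequality, and let $\eta\to0$. We get
$$\operatorname{Tr}A\ge(1-o_P(1))\nu,\qquad \sum_{t\ge\nu}A_{tt}=o_P(\nu).$$

Split $A$ into blocks at lag $\nu$. The matrices $I-A_{11}$ and $A_{22}$ are positive semidefinite with traces $o_P(\nu)$. Also $\|A_{12}\|_*^2\le\operatorname{Tr}A_{11}\operatorname{Tr}A_{22}$. Hence $\|A-E_\nu\|_*=o_P(\nu)$.

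### D.3 The case $L/Y\to\infty$

Fix $K\ge1$ and let $\lambda_K=e^{-KY}$. The previous cases apply at $\lambda_K$, and $\operatorname{Tr}\bar A(\lambda_K)\ge(1-e^{-K})T'$.

Both $A$ and $\bar A$ increase as $\lambda$ decreases, and their traces are at most $T'$. Passing from $\lambda_K$ to $\lambda$ therefore changes each by at most $(e^{-K}+o_P(1))T'$ in nuclear norm. Since $d\sim T'$, letting $K\to\infty$ completes the proof. ∎

## E Proof of Theorem 4

**Sufficiency.** Suppose $T_{\rm eff}=o(T_-)$. Along subsequences, either $T=o(T_-)$ or $a/\epsilon_n\to\infty$.

In the first case, Theorem 1 gives $\mathcal R=\bar{\mathcal R}+o_P(1)$. In the second, (B2) truncates at $m=O(\log n/a)=o(T_+)$, and (5) with Lemma 1 gives the same conclusion. Next,
$$\|\Omega-D\|\le\max_{k<T}\varrho^{2k}\Big(k\epsilon_n+\frac{k(k+1)}{2n}\Big)\le C\Big(T_{\rm eff}\,\epsilon_n+\frac{T_{\rm eff}^2}n\Big)\to0.$$
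Finally, $\delta$ and $\alpha$ are at most $\sum_i\mu_i/(N\lambda)=O(T_{\rm eff}/N)$. Hence $\bar{\mathcal R}-\mathcal R_{\exp}\to0$.

**Necessity.** Pass to a subsequence on which $T_{\rm eff}\ge cT_-$, and take white Gaussian inputs. Then $a\asymp\epsilon_n$ and $d\asymp T_-$. By Theorem 3, there is a deterministic $\eta_n\to0$ such that, w.h.p.,
$$\sum_k\|(A-\bar A)e_k\|^2\le\eta_nT_-.$$
Take expectations on this event. Any set of lags of size much larger than $\eta_nT_-$ then contains a deterministic $k$ with $\|(A-\bar A)e_k\|=o_P(1)$.

Choose such lags $k_0=o(T_-)$ and $k_1\in[cT_-/2,\,cT_-)$. For the two corresponding pure delays, Lemma 1 gives
$$\mathcal R=\sigma^2+\Big(\frac\lambda{\lambda+\omega_k}\Big)^2+o_P(1),\qquad\text{while}\qquad\mathcal R_{\exp}=\frac1{1-\alpha}\Big[\sigma^2+\Big(\frac\kappa{\kappa+\varrho^{2k}}\Big)^2\Big].$$

At $k_0$, both $\omega_k$ and $\varrho^{2k}$ tend to one. Since $\kappa\ge\lambda$ and $0\le\alpha<1$, agreement there forces $\kappa\to\lambda$ and $\alpha\to0$. These two quantities do not depend on the teacher.

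At $k_1$, the weight $\varrho^{2k_1}$ is bounded below, while $\omega_{k_1}\le e^{-c/2}\varrho^{2k_1}$. So $\mathcal R-\mathcal R_{\exp}$ exceeds a positive constant w.h.p. The exponential formula therefore fails for at least one of the two delays. ∎
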